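\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathbf I_d}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Rr}{\mathcal R}
\newcommand{\kb}{\bar\kappa}
\newcommand{\ks}{\kappa_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Learning and Applying a Preconditioner in MCMC at the Square Root of the Optimal Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
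\maketitle

\begin{abstract}
Hird, Maire and Negrea bounded the cost of learning a linear preconditioner and then using it to collect $N$ approximately independent samples from a smooth, strongly log-concave target on $\RR^d$. Their learning costs are polynomial in the condition number $\kappa$. Their costs per sample are at least linear in $\ks$, the smallest condition number attainable by a linear change of variables. We show that a randomly rotated Gibbs sampler, preconditioned with a learned covariance, needs only $\tilde O(d\sqrt{\ks}+\ks)$ density evaluations per sample, with $O(d)$ further operations per evaluation. The square root is gained even if no preconditioner can reduce the condition number. Learning takes $\tilde O(d^2\sqrt{\ks}+d\min\{\kappa,\ks^2\})$ evaluations, and all costs are polylogarithmic in the sampling error and the failure probability. We prove that the rate $d\sqrt{\ks}$ cannot be improved for random-scan Gibbs, hit-and-run or random walk Metropolis with any preconditioner. We also show that, after learning, a generic high-accuracy gradient sampler attains the cost per sample it would have with the optimal preconditioner.
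\end{abstract}

\section{Introduction}

We study the total cost of Markov chain Monte Carlo (MCMC) algorithms that have to find their own linear preconditioner. The \emph{target} $\pi$ on $\RR^d$, $d\ge2$, has density proportional to $e^{-U}$. The \emph{potential} $U$ is $C^2$ with $m\Id\preceq\nabla^2U\preceq L\Id$ for some $m>0$, and $\kappa:=L/m$. A positive definite preconditioner $M$ changes the condition number to
\[
\kappa_M:=\frac{\sup_x\lambda_{\max}(M^{-1/2}\nabla^2U(x)M^{-1/2})}{\inf_x\lambda_{\min}(M^{-1/2}\nabla^2U(x)M^{-1/2})},
\qquad\text{and we put }\ks:=\min_M\kappa_M\le\kappa .
\]

Hird, Maire and Negrea \cite{HMN} analyse two choices of $M$: the inverse covariance $\Sigma_\pi^{-1}$ and the Fisher matrix $\Ff:=\EE_\pi\nabla^2U$. They estimate $M$ with an unpreconditioned chain, and then apply standard mixing bounds with $\kappa_M$ in place of $\kappa$. An analysis of this kind can at best replace $\kappa$ by $\ks$. It offers nothing for targets with $\ks=\kappa$, which exist \cite{HL25}. Moreover, both choices of $M$ can give $\kappa_M$ close to $\ks^2$ (Appendix \ref{app:cond}). This raises a question.
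\begin{center}
\emph{Can a learned linear preconditioner improve a sampler's complexity\\ by more than it can improve the condition number?}
\end{center}

We show that it can. Success is measured by the criterion of \cite{HMN}.

\begin{defn}
A random sequence $X_1,\dots,X_N$ in $\RR^d$ is \emph{$\sqrt N\varepsilon$-approximately IID (AIID)} from $\pi$ if its joint law is within Wasserstein-2 distance $\sqrt N\varepsilon$ of $\pi^{\otimes N}$.
\end{defn}

Let $\mathtt U$ be the cost in FLOPS of evaluating $U$. Our main result, Theorem \ref{thm:total}, produces such a sequence in $T_{\rm learn}+T_{\rm collect}$ FLOPS, where
\begin{align*}
T_{\rm learn}&\in\tilde O\big((d+\mathtt U)(d^2\sqrt{\ks}+d\min\{\kappa,\ks^2\})\big),\\
T_{\rm collect}&\in\tilde O\big((d+\mathtt U)(d\sqrt{\ks}+\ks)N\big).
\end{align*}
The corresponding collection cost in \cite[Theorem 10]{HMN} is $\tilde O((d^2+\mathtt U)d\kappa_MN)$. So for $\ks\le d^2$ the factor $\kappa_M$ becomes $\sqrt{\ks}$, and the $d^2$ overhead of applying the preconditioner disappears. At fixed $\ks$, learning is polylogarithmic in $\kappa$. If $\ks$ is unknown, any upper bound on it can be used instead, including $\kappa$.

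The square root comes from the inequality $\tr(\Sigma_\pi\Ff)\in\tilde O(d\sqrt{\ks})$ of Proposition \ref{prop:trace}. After covariance preconditioning the curvature of the potential may still reach $\ks$, but its \emph{average} is only $\tilde O(\sqrt{\ks})$.

\subsection{Related Work}

Table \ref{tab} compares our bounds with the best ones we know of.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Method & Learning & Per sample\\
\hline
No preconditioner \cite{ALPW,ALZ,HMN} & none & $d\kappa$\\
Learned $\Sigma_\pi^{-1}$ or $\Ff$ \cite[Theorem 10]{HMN} & $d^2\kappa$ or more & $d\kappa_M$\\
Gaussian cooling \cite{HofL} with \cite{CCRZ} & $d^{7/3}\ks^{16/3}$ & $d^{4/3}\ks^{4/3}$\\
Isotropic rounding, then a warm start \cite{LPST,KV} & $d^3$ & $d^2$\\
Accelerated samplers, warm start \cite{CCLZ,YGC} & optimal $M$ given & $d^{5/4}\sqrt{\ks}$\\
Theorem \ref{thm:total} & $d^2\sqrt{\ks}+d\min\{\kappa,\ks^2\}$ & $d\sqrt{\ks}$\\
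\hline
\end{tabular}
\caption{Bounds on the number of evaluations of $U$ for $\ks\le d^2$, without logarithms. A gradient is charged as $d$ evaluations. The factor $\kappa$ in the second row is absent from the display in part 2 of \cite[Theorem 10]{HMN}, but present in its proof.}
\label{tab}
\end{table}

Covariance estimation from a Markov chain is studied in \cite{KZ,Nak}. The closest successor to \cite{HMN} is by Hofgard and Lindsey \cite{HofL}. Using Gaussian cooling \cite{CV}, they learn a preconditioner with $\kappa_M\in O(\ks^2)$ from $\tilde O(d^{4/3}\ks^{16/3})$ gradients. We borrow their outer loop. With the same underlying sampler, Theorem \ref{thm:black} lowers their bound to $\tilde O(d^{4/3}\ks^{2/3}+d^{1/3}\ks^{4/3})$ gradients, and replaces $\ks^2$ by $\ks$ in the cost of later samples. A separate line of work makes gradient query complexity subpolynomial in $d$ \cite{OAI,GYH}.

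Several ideas in our proofs come from earlier work. Stochastic localization and the control of its covariance process are due to Eldan \cite{Eld}. Its use to compare a log-concave law with a Gaussian on convex functions follows \cite{EL,BK}, and its use for mixing follows \cite{CE}. Our entropy estimate adapts an argument of Cover and Zhang \cite{CZ}. A related bound, on the first moment of $\|\nabla U\|$ without smoothness, is in \cite{EGT}. Lemma \ref{lem:knothe} is the argument of Ascolani, Lavenant and Zanella \cite{ALZ} with its Taylor remainder retained. As in \cite{LMW}, we measure dependence along a chain by mutual information.

\subsection{Notation}

The letters $c,C$ denote positive universal constants that may change between occurrences. For a potential $V$ we write $\pi_V\propto e^{-V}$ and let $\Sigma_V$ be its covariance. For positive definite matrices, $A\approx_bB$ means $B/b\preceq A\preceq bB$. Differential entropy is $h$ and mutual information is $I(\cdot\,;\cdot)$. Arithmetic is exact, and an elementary function or a uniform or Gaussian variate costs one FLOP.

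The algorithms are given $m$, $L$, a number $\kb\in[\ks,\kappa]$, and $R\ge1$ with $U(0)-\min U\le R$. The tolerances are $\varepsilon>0$ and $\delta,\Delta\in(0,1/2]$. We put
\[
P:=\frac{d\kappa RN}{\delta\Delta}\Big(1+\frac1{m\varepsilon^2}\Big),\qquad \ell:=\lceil C_0\log P\rceil ,
\]
and $\tilde O$ hides powers of $\ell$.

A $C^2$ potential $V$ is \emph{admissible} if $m_V\Id\preceq\nabla^2V\preceq L_V\Id$ for known constants with $L_V/m_V\le\kappa$, and $M\preceq\nabla^2V\preceq\kb M$ for some positive definite $M$, which need not be known. The potential $U$ is admissible. Adding $\frac t2\|x-z\|^2$ with $t\ge0$ preserves admissibility, with $m_V+t$, $L_V+t$ and $M+t\Id$.

\section{Sampling Algorithms}

An \emph{update along $v$} replaces $x$ by an exact draw from $\pi_V$ restricted to the line $x+\RR v$. Lemma \ref{lem:line} implements it with evaluations of $V$. A \emph{Gibbs step} in a basis is an update along a uniformly chosen basis vector. The basis is stored, so a step needs no matrix--vector product. Set
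\begin{align*}
t_{\rm burn}&:=\lceil16d\ell\min\{\kappa,\kb^2\}\rceil, & \alpha&:=c_1\ell^{-2},\\
t_{\rm thin}&:=\lceil C_1\ell^5(d\sqrt{\kb}+\kb)\rceil, & n_0&:=\lceil C_1d\ell^3\Delta^{-2}\rceil .
\end{align*}
The universal constants are chosen in the order $c_1$ (small), $C_1$ (large), $C_0$ (large).

\begin{algorithm}[H]
\caption{Thinned Gibbs sampler, $\textsc{Draw}(V,S,n)$.}\label{alg:draw}
\begin{enumerate}
\item $\textsc{Start}(V,S)$: factor $S=BB^\top$. From a draw of $\mathcal N(0,L_V^{-1}\Id)$, take $t_{\rm burn}$ Gibbs steps to obtain $X_0$. Use the standard basis if $\kappa\le\kb^2$, and the columns of $B$ otherwise.
\item Draw a uniformly random orthogonal matrix $O$. From $X_0$, take Gibbs steps in the basis formed by the columns of $BO$. Record the state every $t_{\rm thin}$ steps, and return the first $n$ records $X_1,\dots,X_n$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
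\caption{Covariance learner, $\textsc{Learn}(V,X)$.}\label{alg:learn}
\begin{enumerate}
\item Put $t_0=L_V$ and $t_j=\max\{0,(m_V+t_{j-1})/(1+\alpha)-m_V\}$, stopping at the first zero. Sample a standard Brownian motion $W$ at these times. Put $S_0=L_V^{-1}\Id$.
\item For $j=1,2,\dots$, let $V_j(x)=V(x)+\frac{t_j}2\|x-X-W_{t_j}/t_j\|^2$, with $V_j=V$ if $t_j=0$. Obtain $Y_1,\dots,Y_{2n_0}$ from $\textsc{Draw}(V_j,S_{j-1},2n_0)$ and put
\[
S_j=\frac1{2n_0}\sum_{i=1}^{n_0}(Y_{2i}-Y_{2i-1})(Y_{2i}-Y_{2i-1})^\top .
\]
\item Return the last $S_j$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Preconditioned sampler.}\label{alg:main}
\begin{enumerate}
\item Put $s_0=L$ and $s_i=\max\{0,(m+s_{i-1})/2-m\}$, stopping at the first zero. Let $U_i=U+\frac{s_i}2\|\cdot\|^2$ and $\widehat\Sigma_0=L^{-1}\Id$. For $i=1,2,\dots$, put
\[
\widehat\Sigma_i=\textsc{Learn}\big(U_i,\textsc{Start}(U_i,\widehat\Sigma_{i-1})\big).
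\]
Let $\widehat\Sigma$ be the last of these matrices.
\item Output $\textsc{Draw}(U,\widehat\Sigma,N)$, replacing by $0$ any point of norm greater than $\ell D$, where $D^2:=(4R+2d)/m$.
\end{enumerate}
\end{algorithm}

If an update needs more than $C_1\ell$ evaluations, or some $S_j$ is singular, the algorithm \emph{aborts} and returns $\widehat\Sigma=\Id$ and $N$ zero vectors. Our cost bounds therefore hold on every run.

\section{Main Results}

The first result shows that a constant-factor estimate of the covariance makes the Gibbs sampler forget a stationary starting point in $\tilde O(d\sqrt{\kb}+\kb)$ steps.

\begin{thm}\label{thm:mix}
Let $V$ be admissible and $S\approx_4\Sigma_V$. If step 2 of Algorithm \ref{alg:draw} starts from $X_0\sim\pi_V$, the law of $(X_1,\dots,X_n)$ is within total variation distance $Cn(d\kb\ell)^Ce^{-\ell/4}$ of $\pi_V^{\otimes n}$.
\end{thm}

The proof is in Section \ref{pf:mix}. The second result supplies the estimate, to the same standard of accuracy as \cite[Theorem 6]{HMN}.

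\begin{thm}\label{thm:learn}
With probability at least $1-\delta$, step 1 of Algorithm \ref{alg:main} returns a matrix with $\|\Sigma_\pi^{-1/2}\widehat\Sigma\Sigma_\pi^{-1/2}-\Id\|\le\Delta$. Its cost in FLOPS is
\[
\tilde O\Big((d+\mathtt U)\,d\Big(\frac{d\sqrt{\kb}+\kb}{\Delta^2}+\min\{\kappa,\kb^2\}\Big)\Big).
\]
\end{thm}

The proof is in Section \ref{pf:learn}. The third result shows that neither exponent in $d\sqrt{\kb}$ can be lowered by a better preconditioner. A \emph{line kernel} is a mixture $\int\mathsf K_v\,\mu(dv)$, where $\mu$ is any law on unit vectors and each $\mathsf K_v$ is $\pi$-reversible and moves only along $v$. Examples are random-scan Gibbs in any basis, preconditioned hit-and-run, and random walk Metropolis with any proposal covariance.

\begin{thm}\label{thm:lower}
Let $d$ be a power of two and $C\le\kappa\le cd$. There is a potential with $\Id\preceq\nabla^2U\preceq\kappa\Id$ for which the following hold.
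\begin{enumerate}
\item $\tr(\Sigma_\pi\Ff)\ge cd\sqrt\kappa$.
\item Run any line kernel from $\pi$, recording every $k$th state. The kernel may be drawn at random, independently of the initial state. If $N\ge2$ consecutive records are $\sqrt N\varepsilon$-AIID with $\varepsilon\le c\sqrt d$, then $k\ge cd\sqrt\kappa\ge cd\sqrt{\ks}$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:lower}.

\section{Application to Existing Algorithms}

For the Gibbs sampler, Theorems \ref{thm:mix} and \ref{thm:learn} combine to give the total complexity.

\begin{thm}\label{thm:total}
Run Algorithm \ref{alg:main} with $\Delta=1/2$. Its output is $\sqrt N\varepsilon$-AIID from $\pi$, and its law is within total variation distance $\delta$ of $\pi^{\otimes N}$. It uses no gradients and takes $T_{\rm learn}+T_{\rm collect}$ FLOPS, where
\begin{align*}
T_{\rm learn}&\in\tilde O\big((d+\mathtt U)(d^2\sqrt{\kb}+d\min\{\kappa,\kb^2\})\big),\\
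T_{\rm collect}&\in\tilde O\big((d+\mathtt U)(d\sqrt{\kb}+\kb)N\big).
\end{align*}
\end{thm}

The proof is in Section \ref{pf:total}. The guarantee is unconditional: it already accounts for the event that learning fails.

The same scheme works with gradient-based samplers. A \emph{query} returns the value and gradient of a potential at one point. Call $\mathcal A$ an \emph{$(a,b)$-sampler} if it has the following property. Given a $C^2$ potential $V$ with $\Id\preceq\nabla^2V\preceq k\Id$, its minimiser, and $\zeta\in(0,1)$, it draws from $\pi_V$ with total variation error $\zeta$ using at most $k^ad^b\,\mathrm{polylog}(2kd/\zeta)$ queries.

\begin{thm}\label{thm:black}
Let $\mathcal A$ be an $(a,b)$-sampler with $a\ge1/2$ and $b\ge0$. Then \textsc{Start} and \textsc{Draw} can be implemented with $\mathcal A$ so that Algorithm \ref{alg:main}, with $\Delta=1/2$, has the accuracy stated in Theorem \ref{thm:total}. It makes
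\[
\tilde O\big(d^b(d\kb^a+\min\{\kappa,\kb^2\}^a)\big)\text{ queries to learn, and }\tilde O\big(d^b\kb^aN\big)\text{ to collect.}
\]
\end{thm}

The proof is in Section \ref{pf:black}. For $\kb=\ks$, each sample costs what $\mathcal A$ would cost with the optimal preconditioner, up to logarithms. This holds even when $\kappa_{\Sigma_\pi^{-1}}$ is of order $\ks^2$. The sampler of \cite{CCRZ}, which is the one used in \cite[Corollary 3.1]{HofL}, has $(a,b)=(2/3,1/3)$.

\section{Technical Overview}

\subsection{Proof Sketch of Theorem \ref{thm:mix}}

After preconditioning, the Hessian lies between multiples of $\kb^{-1}\Id$ and $\kb\Id$. The bound of \cite{ALZ} then gives $\tilde O(d\kb^2)$ steps. We improve both ends of this range.

At the lower end, we reveal a noisy observation $\theta=\alpha X+W_\alpha$ of the current state $X$. Given $\theta$, the target is $\alpha$-strongly log-concave, and $\alpha$ is only polylogarithmically small. Since the covariance is bounded, $\theta$ carries at most about half of the information that $X$ has about the initial state. It therefore suffices to contract the other half.

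At the upper end, the contraction argument uses smoothness only on short segments that start at $X$ and follow the basis vectors. We average over the initial state, so $X$ has law $\pi_V$ and each basis vector is an independent uniform direction. By Section \ref{sec:trace}, the curvature on such segments is $\tilde O(\sqrt{\kb}+\kb/d)$ with high probability.

\subsection{Proof Sketch of Theorem \ref{thm:learn}}

Between two cooling stages the covariance can change by a large factor. The previous estimate is then too crude for Theorem \ref{thm:mix}, so we use it to obtain just one draw $X$. This draw generates a path of stochastic localization, which leads from the new target to a well-conditioned law. Along that random path the covariance changes slowly. Algorithm \ref{alg:learn} follows the path backwards in $O(\ell^3)$ stages, and Theorem \ref{thm:mix} applies at each of them.

\section{The Curvature of the Preconditioned Target}\label{sec:trace}

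Let $\psi\ge1$ be the largest Poincar\'e constant of an isotropic log-concave law on $\RR^d$. We use only Klartag's bound $\psi\le C\log d$ \cite{Kla}. The recent bound $\psi\le C$ \cite{BKL} would save logarithmic factors.

The Cram\'er--Rao inequality gives $\tr(\Sigma_V\EE_{\pi_V}\nabla^2V)\ge d$, and the pointwise Hessian bound gives the upper bound $d\kb$. The next result improves the latter. By Theorem \ref{thm:lower} it is sharp up to the logarithms.

\begin{prop}\label{prop:trace}
Every admissible $V$ satisfies
\[
\tr\big(\Sigma_V\,\EE_{\pi_V}\nabla^2V\big)\le Cd\sqrt{\kb\,\psi\log(2d\kb)} .
\]
\end{prop}

A bound on the average curvature gives a high-probability bound, with no assumption on third derivatives.

\begin{prop}\label{prop:curv}
Let $V$ be strongly convex with $\nabla^2V\preceq\beta\Id$ and $\EE_{\pi_V}\tr\nabla^2V\le J$. Let $X\sim\pi_V$, and let $v$ be an independent uniform unit vector. Put
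\[
\Lambda:=\frac{80\ell(J+\beta\ell)}d,\qquad r_0:=\sqrt{\frac d{16(J+\beta)}} .
\]
Then $\PP\big(v^\top\nabla^2V(X+rv)v>\Lambda\big)\le3e^{-\ell/2}$ for every fixed $r\in[-r_0,r_0]$.
\end{prop}

The proofs are in Sections \ref{pf:trace} and \ref{pf:curv}.

\section{Considerations for Practical Implementation}

\subsection{When Is the Learning Cost Recovered?}

Take $\kb=\kappa\le d^2$, so that nothing is assumed about how far the conditioning can be improved. The total cost is then $\tilde O((d+\mathtt U)d\sqrt\kappa\,(d+N))$. The unpreconditioned bound is $\tilde O((d+\mathtt U)d\kappa N)$. Ignoring logarithms, the two bounds cross at $N\approx d/\sqrt\kappa$. The full saving of $\sqrt\kappa$ is reached once $N\ge d$.

\subsection{When Are Evaluations Cheaper than Gradients?}

For the generalised linear models of \cite[Section 7.2]{HMN}, $d$ evaluations along stored directions cost about as much as one gradient.

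\begin{cor}
Let $U(x)=\sum_{k=1}^nf_k((Zx)_k)$, where $Z\in\RR^{n\times d}$ has rank $d$. Suppose that each $f_k$ is $C^2$, costs $O(1)$ FLOPS and satisfies $0<c_-\le f_k''\le c_+$. Put $K=c_+/c_-$. Then the accuracy of Theorem \ref{thm:total} is attained in $\tilde O(n(d\sqrt K+K)(d+N))$ FLOPS.
\end{cor}

\begin{proof}
In $O(nd^2)$ FLOPS, change variables so that $Z^\top Z=\Id$, and take $\kb=\kappa=K$. This rescales $\varepsilon$, which affects only logarithms. Whenever a basis is chosen, compute $Zv$ for each basis vector $v$, again in $O(nd^2)$ FLOPS. If $Zx$ is maintained, each evaluation along a line costs $O(n)$. Now apply Theorem \ref{thm:total} with $\mathtt U=O(n)$.
\end{proof}

For $K\le d^2$, each sample thus costs as much as $\tilde O(\sqrt K)$ dense gradient evaluations. The corresponding figure is $\tilde O(K)$ for the Gibbs bound of \cite{ALZ}, and $\tilde O(\sqrt Kd^{1/4})$ for the accelerated samplers of \cite{CCLZ,YGC}.

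\section{Discussion}

The condition number understates the value of covariance preconditioning. The covariance also controls the average curvature, and a randomly rotated Gibbs sampler is governed by that average.

Our results have limits. For $\ks>d^2$, the $\tilde O(d^2)$ warm-start bound for isotropic targets uses fewer evaluations. The burn-in term $d\min\{\kappa,\kb^2\}$ can dominate the learning cost when $\kb>d^{2/3}$, and we do not know whether it can be removed. If a gradient is as cheap as one evaluation, Theorem \ref{thm:black} can be preferable to Theorem \ref{thm:total}. Theorem \ref{thm:lower} concerns line kernels, not arbitrary algorithms. Finally, we have not optimised the powers of $\ell$, which are large.

\appendix

\section{Results Concerning the Optimal Condition Number}\label{app:cond}

We use two standard inequalities throughout. The Brascamp--Lieb inequality \cite{BL} states that, for strongly convex $V$,
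\begin{equation}\label{eq:BL}
\Var_{\pi_V}f\le\EE_{\pi_V}\big[\nabla f^\top(\nabla^2V)^{-1}\nabla f\big].
\end{equation}
By \cite[Lemma 5.17]{LV}, every log-concave random vector $Y$ satisfies
\begin{equation}\label{eq:tail}
\PP\big(\|Y\|>u\sqrt{\EE\|Y\|^2}\big)\le e^{1-u},\qquad\text{and hence}\qquad\EE\|Y\|^4\le C(\EE\|Y\|^2)^2 .
\end{equation}
Integration by parts gives $\EE_{\pi_V}\nabla^2V=\EE_{\pi_V}\nabla V\nabla V^\top$.

\begin{lem}\label{lem:cond}
If $V$ is admissible, then $\nabla^2V(x)\approx_{\kb}\Sigma_V^{-1}$ for all $x$.
\end{lem}

\begin{proof}
By \eqref{eq:BL} and the Cram\'er--Rao inequality, $M\preceq\Sigma_V^{-1}\preceq\EE_{\pi_V}\nabla^2V\preceq\kb M$. So both matrices lie between $M$ and $\kb M$.
\end{proof}

Thus $\kappa_{\Sigma_\pi^{-1}}\le\ks^2$, and this cannot be improved. Take $U=u_1(x_1)+u_2(x_2)$, where both $u_i''$ have range $[1,K]$. Let $u_1''=1$ and $u_2''=K$ on a long interval around the mode. Then $\ks=K$. As the interval grows, $\Sigma_\pi^{-1}$ and $\Ff$ both tend to $M=\mathrm{diag}(1,K)$, for which $\kappa_M=K^2$.

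\section{Results Concerning Stochastic Localization}

Let $X\sim\pi_V$ with $V$ strongly convex. Let $W$ be an independent standard Brownian motion, put $\theta_t=tX+W_t$, and let $\Gg_t$ be the filtration of $\theta$. The law of $X$ given $\Gg_t$ has potential $V(x)+\frac t2\|x\|^2-\ip{\theta_t}x$. Let $a_t$ and $A_t$ be its mean and covariance. We use the following standard facts \cite{Eld,EM}. The process $\tilde W_t=\theta_t-\int_0^ta_u\,du$ is a $\Gg_t$-Brownian motion, $A_t\preceq t^{-1}\Id$, $a_t\to X$ in $L^2$, and
\[
da_t=A_t\,d\tilde W_t,\qquad
dA_t=\sum_k\EE\big[(X-a_t)(X-a_t)^\top(X-a_t)_k\mid\Gg_t\big]\,d\tilde W_t^k-A_t^2\,dt .
\]
Since $\psi\le C\ell$, we can fix $c_1$ so that $\alpha\le1/(16000\psi\ell)$.

The first lemma is a two-sided form of Eldan's estimate.

\begin{lem}\label{lem:stable}
Let $p\ge1$, and suppose that $A_s\preceq b\Id$ almost surely. Put $T=1/(500b\psi p)$. With probability at least $1-2de^{-p}$,
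\[
\tfrac12A_s\preceq A_t\preceq\tfrac32A_s\qquad\text{for all }t\in[s,s+T].
\]
\end{lem}

\begin{proof}
Let $\xi$ be isotropic and log-concave, and put $H_k=\EE[\xi\xi^\top\xi_k]$. For a unit vector $w$ put $E=\EE[\xi\xi^\top\ip\xi w]$, so that $\sum_k\|H_kw\|^2=\|E\|_F^2$. The Cauchy--Schwarz and Poincar\'e inequalities give
\[
\|E\|_F^2=\EE[\ip\xi w\,\xi^\top E\xi]\le\sqrt{\Var(\xi^\top E\xi)}\le2\sqrt\psi\,\|E\|_F .
\]
Hence $\sum_kH_k^2\preceq4\psi\Id$. We apply this to $\xi=A_t^{-1/2}(X-a_t)$, conditionally on $\Gg_t$.

Put $G_t=A_s^{-1/2}A_t^{1/2}$, and stop all processes when $\|G_tG_t^\top-\Id\|$ first reaches $1/2$. Until then $\|G_t\|^2\le3/2$ and $\|A_t\|\le3b/2$. We have
\[
G_tG_t^\top-\Id=Q_t-\int_s^tG_uA_uG_u^\top du,\qquad
dQ_t=\sum_kG_tH_kG_t^\top(A_t^{1/2}d\tilde W_t)_k .
\]
The integral has norm at most $9bT/4<1/4$. Write $dQ_t=\sum_iK_i\,d\tilde W_t^i$. Then
\[
\sum_iK_i^2\preceq\|A_t\|\sum_k(G_tH_kG_t^\top)^2\preceq14b\psi\,\Id .
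\]
For symmetric matrices, the second derivative of $\tr e^Q$ in a direction $K$ is at most $\tr(e^QK^2)$. By It\^o's formula, $e^{-7b\psi\lambda^2(t-s)}\tr e^{\lambda Q_t}$ is therefore a supermartingale for each real $\lambda$. The maximal inequality, optimised over $\lambda$ of either sign, gives
\[
\PP\Big(\sup_{s\le t\le s+T}\|Q_t\|\ge\tfrac14\Big)\le2d\exp\Big(-\frac1{448b\psi T}\Big)\le2de^{-p}.
\]
Outside this event the processes are not stopped by time $s+T$.
\end{proof}

\begin{lem}\label{lem:half}
Suppose that $\Sigma_V\preceq4\Id$. Let $\omega$ be a random element with $(X,\omega)$ independent of $W$. Then $I(\theta_\alpha;\omega)\le\frac12I(X;\omega)+d^2e^{-\ell}$.
\end{lem}

\begin{proof}
Put $T=1/(2000\psi\ell)$, so that $\alpha\le T/8$. Let $\tau$ be the first time in $[0,T]$ at which $\|A_t\|=7$, and let $\tau=\infty$ if there is none. Put $a_\infty=X$. By Lemma \ref{lem:stable}, $\PP(\tau<\infty)\le2de^{-\ell}$. Hence
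\[
\EE\|X-a_\tau\|^2=\EE[\tr A_\tau;\tau<\infty]\le14d^2e^{-\ell}.
\]
Since $\|A_t\|\le1/t$, we also have $\int_0^\tau\|A_t\|^2dt\le49T+1/T\le2/T$.

Fix $u\ge0$ and put $\xi=a_\tau-a_{\tau\wedge u}$. The last bound and the exponential martingale give $\EE[e^{\ip z\xi}\mid\Gg_u]\le e^{\|z\|^2/T}$ for all $z$. By the Donsker--Varadhan inequality, optimised over $z$,
\[
\EE\big\|\EE[\xi\mid\Gg_u,\omega]\big\|^2\le\frac4TI(\xi;\omega\mid\Gg_u)\le\frac4TI(X,W;\omega)=\frac4TI(X;\omega).
\]
The remainder $X-a_u-\xi=X-a_{\tau\vee u}$ has second moment at most $14d^2e^{-\ell}$.

The identity $I(\theta_\alpha;X)=\frac12\int_0^\alpha\EE\|X-a_u\|^2du$ of \cite{GSV} also holds conditionally on $\omega$. Subtracting the conditional version from it gives
\[
I(\theta_\alpha;\omega)=\frac12\int_0^\alpha\EE\big\|\EE[X-a_u\mid\Gg_u,\omega]\big\|^2du
\le\frac\alpha2\Big(\frac8TI(X;\omega)+28d^2e^{-\ell}\Big).
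\]
This proves the claim.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:trace}}\label{pf:trace}

The quantity to be bounded is affine invariant. So we may assume that $X\sim\pi_V$ is centred with identity covariance, and that $\int e^{-V}=1$. By Lemma \ref{lem:cond}, $\nabla^2V\preceq\kb\Id$. We must bound $J_0:=\EE\tr\nabla^2V(X)=\EE\|\nabla V(X)\|^2$. Let $Z$ be an independent standard Gaussian vector.

\paragraph{Comparison with a Gaussian.}
Put $p=\log(2d^2\kb)$, $T=1/(500\psi p)$ and $\sigma=\sqrt T/2$. Let $F(t,x)=\EE V(x+\frac12\sqrt{T-t}\,Z)$. Then $\partial_tF=-\frac18\tr\nabla^2F$ and $0\preceq\nabla^2F\preceq\kb\Id$. By It\^o's formula and Lemma \ref{lem:stable} with $s=0$ and $b=1$,
\[
\frac d{dt}\EE F(t,a_t)=\frac12\EE\tr\big((A_t^2-\tfrac14\Id)\nabla^2F\big)\ge-\frac{\kb d}8\,\PP(A_t\not\succeq\tfrac12\Id)\ge-\frac18 .
\]
Integrating over $[0,T]$ and applying Jensen's inequality to $a_T=\EE[X\mid\Gg_T]$ gives
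\[
\EE V(\sigma Z)\le\EE V(a_T)+1\le\EE V(X)+1=h(X)+1 .
\]

\paragraph{An upper bound on entropy growth.}
For $s>0$ put $Y=(X+s\sigma Z)/(1+s)$. Nonnegativity of relative entropy and convexity of $V$ give
\[
h(Y)\le\EE V(Y)\le\frac{\EE V(X)+s\,\EE V(\sigma Z)}{1+s}\le h(X)+s .
\]
Undoing the scaling,
\begin{equation}\label{eq:entropy}
h(X+s\sigma Z)-h(X)\le s+d\log(1+s)\le2ds .
\end{equation}

\paragraph{A lower bound on entropy growth.}
Let $J_r$ be the Fisher information of $X_r=X+\sqrt rZ$. The score of $X_r$ is $-\EE[\nabla V(X)\mid X_r]$. Given $X_r$, the potential of $X$ has Hessian $H+r^{-1}\Id$, where $H=\nabla^2V(X)$. Applying \eqref{eq:BL} conditionally to each $\partial_iV$ gives
\[
J_0-J_r=\EE\tr\Cov(\nabla V(X)\mid X_r)\le\EE\tr\big(H^2(H+r^{-1}\Id)^{-1}\big)\le\frac{\kb r}{1+\kb r}J_0 .
\]
So $J_r\ge J_0/(1+\kb r)$. By de Bruijn's identity,
\[
h(X_{1/\kb})-h(X)=\frac12\int_0^{1/\kb}J_r\,dr\ge\frac{J_0\log2}{2\kb}.
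\]
Comparing with \eqref{eq:entropy} at $s=1/(\sigma\sqrt{\kb})$ yields $J_0\le6d\sqrt{\kb}/\sigma$, as required. \qed

\subsection{Proof of Proposition \ref{prop:curv}}\label{pf:curv}

Normalise $\int e^{-V}=1$. Write $G=\nabla V(X)$ and $H=\nabla^2V(X)$, so that $\EE\|G\|^2\le J$.

\paragraph{The gradient.}
We use Maurey's argument \cite{Mau}. A convex $\beta$-smooth function satisfies $V(x)\ge V(z)+\ip{\nabla V(z)}{x-z}+\|\nabla V(x)-\nabla V(z)\|^2/(2\beta)$. Applying this at $x$ and at $y$, with $z=(x+y)/2$, gives
\[
V(x)+V(y)-2V(z)\ge\frac{\|\nabla V(x)-\nabla V(y)\|^2}{4\beta}\ge\frac{\|\nabla V(x)\|^2}{8\beta}-\frac{\|\nabla V(y)\|^2}{4\beta}.
\]
The Pr\'ekopa--Leindler inequality now gives $\EE e^{\|G\|^2/(8\beta)}\,\EE e^{-\|G\|^2/(4\beta)}\le1$. Two applications of Jensen's inequality yield
\begin{equation}\label{eq:grad}
\EE e^{a\|G\|^2}\le e^{2aJ}\qquad\text{for }0\le a\le1/(8\beta).
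\end{equation}

\paragraph{The trace of the Hessian.}
The map $\Phi(x)=x+\nabla V(x)/\beta$ is a $C^1$ diffeomorphism of $\RR^d$. Smoothness gives $V(\Phi(X))-V(X)\le3\|G\|^2/(2\beta)$. Since $\log(1+u)\ge u\log2$ on $[0,1]$,
\[
1=\int e^{-V\circ\Phi}\det\nabla\Phi\ge\EE\exp\Big(\frac{\log2}\beta\tr H-\frac3{2\beta}\|G\|^2\Big).
\]
Apply Markov's inequality here and in \eqref{eq:grad}. With probability at least $1-2e^{-\ell}$ we have $\|G\|^2\le2J+8\beta\ell$ and $(\log2)\tr H\le\frac32\|G\|^2+\beta\ell$. On this event $\tr H\le20(J+\beta\ell)$.

\paragraph{A random direction.}
The even moments of a coordinate of $\sqrt d\,v$ are at most those of a standard Gaussian. Jensen's inequality over the eigenvalues of $H$ therefore gives $\EE[\exp(d\,v^\top Hv/(4\tr H))\mid X]\le\sqrt2$. Together with the previous step, this shows that $\PP(v^\top Hv>\Lambda)\le4e^{-\ell}$.

The same moment comparison and \eqref{eq:grad} give $\EE e^{2r\ip Gv}\le\EE e^{2r^2\|G\|^2/d}\le e^{1/4}$ for $|r|\le r_0$. By convexity, $V(X)-V(X-rv)\le r\ip Gv$. A translation and the Cauchy--Schwarz inequality now give
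\[
\PP\big(v^\top\nabla^2V(X+rv)v>\Lambda\big)=\EE\big[\mathbf 1_{\{v^\top Hv>\Lambda\}}e^{V(X)-V(X-rv)}\big]\le\big(4e^{-\ell}e^{1/4}\big)^{1/2},
\]
which is at most $3e^{-\ell/2}$. \qed

\subsection{Proof of Theorem \ref{thm:mix}}\label{pf:mix}

Write $\Rr(x,z)=V(x+z)-V(x)-\ip{\nabla V(x)}z$. A subscript $-i$ means that coordinate $i$ is omitted.

\begin{lem}\label{lem:knothe}
Let $V$ be convex with bounded Hessian, and let $\nu$ have potential $V(x)+\frac t2\|x\|^2-\ip\theta x$, where $t>0$. Let $\rho$ have a positive density and $\KL(\rho\|\nu)<\infty$. Fix $\Lambda\ge0$ and put $\eta=t/(t+\Lambda)$. There is a coupling $(X,Y)$ of $\rho$ and $\nu$ such that, with $r_i=\eta\ip{Y-X}{e_i}$,
\[
\sum_i\big(\KL(\rho\|\nu)-\KL(\rho_{-i}\|\nu_{-i})\big)\ge\eta\KL(\rho\|\nu)-\sum_i\EE\Big[\Rr(X,r_ie_i)-\frac\Lambda2r_i^2\Big].
\]
\end{lem}

\begin{proof}
Let $Y=\mathsf T(X)$, where $\mathsf T$ is the Knothe--Rosenblatt map from $\rho$ to $\nu$. As a function of $x_i$, the component $\mathsf T_i$ is a conditional quantile function of $\nu$ composed with a conditional distribution function of $\rho$. It is therefore increasing and locally absolutely continuous, and $\prod_i\partial_i\mathsf T_i(X)=\rho(X)/\nu(Y)$ almost surely.

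Let $\rho^i$ be the law of $X+r_ie_i$, and put $\Psi=-\log\nu$. A change of variables in coordinate $i$ gives
\[
\log\frac{\rho^i}\nu(X+r_ie_i)-\log\frac\rho\nu(X)=r_i\partial_i\Psi(X)+\frac t2r_i^2+\Rr(X,r_ie_i)-\log\big(1-\eta+\eta\,\partial_i\mathsf T_i(X)\big).
\]
Sum over $i$. Use $\log(1-\eta+\eta u)\ge\eta\log u$, the identity $t(1-\eta)=\eta\Lambda$, and the strong convexity bound
\[
\ip{\nabla\Psi(X)}{Y-X}\le\Psi(Y)-\Psi(X)-\tfrac t2\|Y-X\|^2 .
\]
They show that the sum is at most $-\eta\log\frac\rho\nu(X)+\sum_i(\Rr(X,r_ie_i)-\frac\Lambda2r_i^2)$. This is integrable, because $\KL(\rho\|\nu)<\infty$ forces $\rho$ to have a second moment. Take expectations. Since $\rho^i_{-i}=\rho_{-i}$, we have $\KL(\rho_{-i}\|\nu_{-i})\le\KL(\rho^i\|\nu)$, and the claim follows.
\end{proof}

\subsubsection{Setting up the recursion}

Change variables by $B^{-1}$, keeping the name $V$ for the potential. Then $\Sigma_V\approx_4\Id$, and $\nabla^2V\preceq\beta\Id$ with $\beta=4\kb$ by Lemma \ref{lem:cond}. By Proposition \ref{prop:trace}, Proposition \ref{prop:curv} applies with $J=Cd\ell\sqrt{\kb}\ge d$. Take $\Lambda$ and $r_0$ from that proposition, and put $\eta=\alpha/(\alpha+\Lambda)$. Since $\Lambda\ge80\ell$ and $r_0^2\Lambda\ge5\ell$,
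\begin{equation}\label{eq:params}
r_0\le1,\qquad r_0/\eta\ge r_0\Lambda\ge20\ell,\qquad d/\eta\le C\ell^4(d\sqrt{\kb}+\kb).
\end{equation}
Coordinates now refer to the columns $v_1,\dots,v_d$ of $O$.

Except with probability $nde^{-\ell}$, the first $d\ell$ steps of each of the $n$ thinning periods update every coordinate. Fix the indices used in those steps, and assume that they have this property. Every state still has law $\pi_V$ given $O$. All mutual informations below are conditional on $O$.

Consider one period. Let $\omega$ be its initial state, and let $I_k$ be the mutual information between $\omega$ and the state after $d\ell+k$ steps. Each update has a positive density on its line, bounded by the maximum of the $\mathcal N(0,1/\beta)$ density. Apply this bound to the last update of each coordinate. Given $(\omega,O)$, the state after $d\ell$ steps then has a positive density bounded by the maximum of the $\mathcal N(0,\Id/\beta)$ density. Its entropy given $O$ alone is at most that of $\mathcal N(0,4\Id)$. Hence
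\begin{equation}\label{eq:I0}
I_0\le\tfrac d2\log(4e\beta).
\end{equation}

\subsubsection{Bounding one step}

Let $X$ be the state after $d\ell+k$ steps, and let $\theta=\alpha X+W_\alpha$ with independent noise. Apply Lemma \ref{lem:knothe} with $t=\alpha$, taking $\nu$ to be the law of $X$ given $(O,\theta)$ and $\rho$ its law given $(O,\theta,\omega)$. Averaging gives
\begin{equation}\label{eq:step}
\sum_iI(X;\omega\mid X_{-i},\theta)\ge\eta I(X;\omega\mid\theta)-\sum_i\EE\Big[\Rr(X,r_iv_i)-\frac\Lambda2r_i^2\Big].
\end{equation}
Here $r_i=\eta\ip{Y-X}{v_i}$, and both $X$ and $Y$ have law $\pi_V$ given $O$.

However $r_i$ depends on $(X,v_i)$, Taylor's formula gives
\[
\Rr(X,r_iv_i)-\frac\Lambda2r_i^2\le\beta r_0\int_{-r_0}^{r_0}\mathbf 1_{\{v_i^\top\nabla^2V(X+uv_i)v_i>\Lambda\}}\,du+\frac\beta2r_i^2\mathbf 1_{\{|r_i|>r_0\}} .
\]
The vector $v_i$ is uniform and independent of $X$. By Proposition \ref{prop:curv}, the first term has mean at most $6\beta e^{-\ell/2}$. If $|r_i|>r_0$, then by \eqref{eq:params} one of $\ip X{v_i}$ and $\ip Y{v_i}$ is at least $10\ell$ from their common mean given $O$. Given $O$, both are log-concave with variance at most $4$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the second term has mean at most $C\beta e^{-\ell}$.

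The variables $\theta$ and $\omega$ are conditionally independent given $(X,O)$. The chain rule and Lemma \ref{lem:half} therefore give
\begin{align*}
I(X;\omega\mid X_{-i},\theta)&\le I(X;\omega\mid X_{-i})=I_k-I(X_{-i};\omega),\\
I(X;\omega\mid\theta)&=I_k-I(\theta;\omega)\ge\tfrac12I_k-d^2e^{-\ell}.
\end{align*}
The next Gibbs step uses only $X_{-i}$, for an independent uniform index $i$. Hence \eqref{eq:step} yields
\[
I_{k+1}\le\frac1d\sum_iI(X_{-i};\omega)\le\Big(1-\frac\eta{2d}\Big)I_k+de^{-\ell}+C\beta e^{-\ell/2}.
\]

\subsubsection{Conclusion}

By \eqref{eq:params}, $t_{\rm thin}\ge d\ell+2d\ell/\eta$ when $C_1$ is large. With \eqref{eq:I0}, the recursion gives $I(X_j;X_{j-1})\le C(d\kb\ell)^Ce^{-\ell/2}$ for consecutive records. Given $O$, the records form a Markov chain with marginals $\pi_V$. The expected relative entropy of their conditional law with respect to $\pi_V^{\otimes n}$ is thus $\sum_{j=2}^nI(X_j;X_{j-1})$. Pinsker's inequality and convexity of total variation finish the proof, after adding $nde^{-\ell}$. \qed

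\subsection{Proof of Theorem \ref{thm:learn}}\label{pf:learn}

Call a quantity \emph{negligible} if it is at most $CP^Ce^{-c\ell}$, with $c,C$ independent of $C_0$. This class is closed under square roots and under sums of $(P\ell)^C$ terms. Choosing $C_0$ large makes a negligible quantity smaller than any prescribed power of $1/P$.

\subsubsection{Implementing an update}

The envelope in the next lemma is similar to that of \cite{CGL}.

\begin{lem}\label{lem:line}
Let $V$ be admissible and $g=V(x)-\min V$. An update from $x$ along any direction can be performed exactly with $O(\log(2\kappa+g))$ evaluations, followed by rejection trials that each use one evaluation and succeed with probability at least $c$. Its result $X'$ satisfies $\EE V(X')\le V(x)+1$.
\end{lem}

\begin{proof}
Parametrise the line with $x$ at $0$, so that the restricted potential $u$ has $1\le u''\le\kappa$. Its minimiser satisfies $|r^*|\le\sqrt{2g}$. Starting from $b=1$, double $b$ until $u(\pm b)\ge u(0)$. This holds once $b\ge2\sqrt{2g}$, and it implies $|r^*|\le b$. Ternary search then finds $\hat r$ with $|\hat r-r^*|\le\kappa^{-1/2}$, so that $u(\hat r)\le\min u+1/2$.

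Let $b_\pm$ be the first of the numbers $2^j\kappa^{-1/2}$, $j\ge0$, with $u(\hat r\pm b_\pm)\ge u(\hat r)+3$. Smoothness forces $j\ge1$, and strong convexity gives $b_\pm\le8$. The function $e^{u(\hat r)-u(r)}$ is at most $e^{1/2}$ on $[\hat r-b_-,\hat r+b_+]$. By convexity it is at most $e^{-3|r-\hat r|/b_\pm}$ beyond the two endpoints. This envelope has mass at most $2(b_++b_-)$. The function is at least $e^{-3}$ on $[\hat r-b_-/2,\hat r+b_+/2]$, so a trial succeeds with probability at least $e^{-3}/4$.

Finally, $u(r)-u(r^*)\le u'(r)(r-r^*)$, and the right side has mean $1$ under the density proportional to $e^{-u}$.
\end{proof}

\subsubsection{Accuracy of the subroutines}

\begin{lem}\label{lem:sub}
Let $V$ be admissible with $V(0)-\min V\le e^{\ell/2}$, and let $n\le\max\{N,2n_0\}$.
\begin{enumerate}
\item If $\nabla^2V\approx_{4\kb}S^{-1}$ everywhere, $\textsc{Start}(V,S)$ samples $\pi_V$ with negligible total variation error.
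\item If $S\approx_4\Sigma_V$, $\textsc{Draw}(V,S,n)$ samples $\pi_V^{\otimes n}$ with negligible total variation error.
\end{enumerate}
In both cases the probability of aborting is negligible.
\end{lem}

\begin{proof}
First ignore the abort rule. In the basis used by \textsc{Start}, the condition number is at most $k=16\min\{\kappa,\kb^2\}$. Rescale so that the Hessian lies between $\Id$ and $k\Id$. Apply Lemma \ref{lem:knothe} to $V-\frac12\|\cdot\|^2$, with $t=1$, $\theta=0$ and $\Lambda=k-1$. The terms $\Rr-\frac\Lambda2r_i^2$ are then nonpositive. An update of coordinate $i$ leaves relative entropy $\KL(\rho_{-i}\|\nu_{-i})$. By convexity, a Gibbs step thus contracts relative entropy by the factor $1-1/(kd)$, which is the theorem of \cite{ALZ}.

Under the initial law $\rho_0=\mathcal N(0,L_V^{-1}\Id)$, the mean of $V$ is at most $V(0)+d/2$. Bounding $\int e^{-V}$ by strong convexity gives $\KL(\rho_0\|\pi_V)\le e^{\ell/2}+\frac d2\log\kappa$. The burn-in multiplies this by at most $e^{-\ell}$, which proves part 1. In part 2, Lemma \ref{lem:cond} shows that part 1 applies to $X_0$, and Theorem \ref{thm:mix} does the rest.

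By Lemma \ref{lem:line}, the mean of $V-\min V$ after $j$ updates is at most $e^{\ell/2}+d/2+j$. By Markov's inequality, this gap stays below $e^\ell$ throughout, except with negligible probability. Lemma \ref{lem:line} then shows that the abort probability is negligible when $C_1$ is large.
\end{proof}

\subsubsection{Accuracy of the learner}

We first check the estimator $S_j$ when the $Y_i$ are independent draws from a log-concave law with covariance $\Sigma$. The vectors $\xi_i=\Sigma^{-1/2}(Y_{2i}-Y_{2i-1})/\sqrt2$ are independent, isotropic and log-concave. By \eqref{eq:tail}, they all have norm at most $\ell\sqrt d$, except with negligible probability. Replacing $\xi_i$ by zero when its norm is larger changes its second moment matrix by at most $Cde^{-\ell/2}\le\Delta/4$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} bounds the probability of a further deviation of $\Delta/2$ by $2d\exp(-cn_0\Delta^2/(d\ell^2))$. So, except with negligible probability,
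\begin{equation}\label{eq:cov}
\|\Sigma^{-1/2}S_j\Sigma^{-1/2}-\Id\|\le\Delta,\qquad\text{and in particular }S_j\approx_2\Sigma .
\end{equation}

Now consider $\textsc{Learn}(V,X)$ with $V=U_i$ and $X\sim\pi_V$ exactly. We have $V(0)-\min V\le R$ and $L_V\le2L$. The minimiser $x^*$ of $V$ satisfies $\|x^*\|^2\le2R/m$ and $\EE\|X-x^*\|^2\le d/m$. Therefore
\begin{equation}\label{eq:moment}
\EE\|X\|^2\le D^2 .
\end{equation}
The law $\pi_{V_j}$ is the stochastic localization of $\pi_V$ at time $t_j$. Its covariance satisfies $A_{t_j}\preceq(m_V+t_j)^{-1}\Id$, and $t_{j-1}-t_j\le\alpha(m_V+t_j)$. There are $O(\ell^3)$ stages. By Lemma \ref{lem:stable} with $p=\ell$, we have $A_{t_{j-1}}\approx_2A_{t_j}$ for all $j$, except with negligible probability. Also, for $t_j>0$,
\[
V_j(0)-\min V_j\le R+t_j\|X\|^2+\|W_{t_j}\|^2/t_j .
\]
The right side has mean at most $R+2LD^2+d\le CP^C$. So all these gaps are at most $e^{\ell/2}$, except with negligible probability.

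Condition on a value of $(X,W)$ with both properties. The potentials $V_j$ are now fixed and admissible, and each call to \textsc{Draw} uses fresh randomness, including a fresh starting point. The localized law at time $t_0$ has Hessian between $L_V\Id$ and $2L_V\Id$, so $S_0\approx_2A_{t_0}$. If $S_{j-1}\approx_2A_{t_{j-1}}$, then $S_{j-1}\approx_4A_{t_j}$ and Lemma \ref{lem:sub} applies. Thus \eqref{eq:cov} holds with $\Sigma=A_{t_j}$, except with negligible probability. By induction, the returned matrix satisfies \eqref{eq:cov} with $\Sigma=A_0=\Sigma_V$, except with negligible probability.

\subsubsection{The outer loop and the cost}

As above, $\widehat\Sigma_0\approx_2\Sigma_{U_0}$. Since $m+s_i\ge(m+s_{i-1})/2$, we have $\nabla^2U_i\approx_2\nabla^2U_{i-1}$. Suppose that $\widehat\Sigma_{i-1}\approx_2\Sigma_{U_{i-1}}$. Lemma \ref{lem:cond} then gives $\nabla^2U_i\approx_{4\kb}\widehat\Sigma_{i-1}^{-1}$. By Lemma \ref{lem:sub}, the point passed to \textsc{Learn} can be coupled with an exact draw from $\pi_{U_i}$, with negligible probability of disagreement. Induction over the $O(\ell)$ cooling stages proves the accuracy claim, with a failure probability that is negligible and hence at most $\delta$.

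There are $O(\ell^4)$ calls to \textsc{Start} and \textsc{Draw}. Each makes at most $t_{\rm burn}+2n_0t_{\rm thin}$ updates, and an update costs $O(\ell(d+\mathtt U))$ FLOPS. The factorisation, rotation and covariance estimate cost $O(d^3+n_0d^2)$ per call, which is no larger. This gives the stated cost. \qed

\subsection{Proof of Theorem \ref{thm:total}}\label{pf:total}

The learning cost is that of Theorem \ref{thm:learn}, since $\kb\le\min\{\kappa,\kb^2\}$. We also charge the final burn-in and the formation of the final basis to $T_{\rm learn}$. What remains is $Nt_{\rm thin}$ updates, which gives $T_{\rm collect}$.

By Section \ref{pf:learn}, $\widehat\Sigma\approx_2\Sigma_\pi$ except with negligible probability. By Lemma \ref{lem:sub}, the final call to \textsc{Draw} then samples $\pi^{\otimes N}$ with negligible error. By \eqref{eq:tail} and \eqref{eq:moment}, truncation at $\ell D$ adds at most $Ne^{1-\ell}$. The output can therefore be coupled with $(Y_1,\dots,Y_N)\sim\pi^{\otimes N}$ so that the two differ with negligible probability $q$. Every output point has norm at most $\ell D$, even after an abort. Hence
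\[
\EE\|X_j-Y_j\|^2\le2\ell^2D^2q+2\sqrt{q\,\EE\|Y_j\|^4}\le C\ell^2D^2\sqrt q .
\]
Since $D^2/\varepsilon^2\le CP$, a large $C_0$ makes this at most $\varepsilon^2$ and also gives $q\le\delta$. Summing over $j$ proves the AIID property. \qed

\subsection{Proof of Theorem \ref{thm:black}}\label{pf:black}

In Sections \ref{pf:learn} and \ref{pf:total}, accuracy depends on the subroutines only through Lemma \ref{lem:sub}. It suffices to give new subroutines that satisfy this lemma, and to count their queries.

First, $\mathcal A$ does not need the exact minimiser. Suppose that $\Id\preceq\nabla^2\Psi\preceq k\Id$ with $k\le e^{C\ell}$, and that we know a point where $\Psi-\min\Psi\le e^\ell$. Accelerated gradient descent finds $\hat x$ with $\|\nabla\Psi(\hat x)\|\le e^{-\ell}$ in $O(\sqrt k\,\ell)$ queries. The potential $\Psi-\ip{\nabla\Psi(\hat x)}\cdot$ has minimiser $\hat x$. By the log-Sobolev and Pinsker inequalities, its law is within $e^{-\ell}$ of $\pi_\Psi$ in total variation. We run $\mathcal A$ on it with $\zeta=e^{-\ell}$. Since $a\ge1/2$, this gives a draw from $\pi_\Psi$ with negligible error in $\tilde O(k^ad^b)$ queries.

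For \textsc{Start}, make one such draw in the basis specified in Algorithm \ref{alg:draw}, beginning the descent at the origin. This takes $\tilde O(\min\{\kappa,\kb^2\}^ad^b)$ queries.

For \textsc{Draw}, call \textsc{Start} and change variables by $B^{-1}$, so that $\Sigma_V\preceq4\Id$ and $\nabla^2V\preceq4\kb\Id$. Between records, take $2\ell$ steps of the proximal sampler \cite{LST} with step size $1/\alpha$. A step from $X$ draws $\theta=\alpha X+W_\alpha$, and then draws the next state from the potential $\Psi(x)=V(x)+\frac\alpha2\|x\|^2-\ip\theta x$.

Consider the exact chain in stationarity. After one step, its mutual information with the previous record is at most $I(X;\theta)\le\frac d2\log(1+4\alpha)\le d$. By Lemma \ref{lem:half} and data processing, each further step halves this quantity, up to an added $d^2e^{-\ell}$. After $2\ell$ steps it is negligible. As in Section \ref{pf:mix}, the records are then within negligible total variation distance of $\pi_V^{\otimes n}$.

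Each $\Psi$ has condition number at most $1+4\kb/\alpha\in\tilde O(\kb)$. Moreover,
\[
\EE[\Psi(X)-\min\Psi]\le\frac{\EE\|\nabla V(X)-W_\alpha\|^2}{2\alpha}\le\frac{d(4\kb+1)}{2\alpha}.
\]
So the current state is a valid start for the descent, except with negligible probability. Replacing the exact draws one at a time adds negligible error. Thus Lemma \ref{lem:sub} holds, with $\tilde O(\kb^ad^b)$ queries per record. Learning uses $\tilde O(d)$ records and $\tilde O(1)$ calls to \textsc{Start}, including the final one. Collection uses $N$ records. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $\lambda=\sqrt{\kappa-1}$. The constants in the statement are chosen so that $40\le\lambda\le\sqrt d/400$. Let $h_1,\dots,h_d$ be the columns of the orthogonal Walsh--Hadamard matrix, and let $\mathcal W=\{\pm e_i\}\cup\{\pm h_i\}$. Then $\sum_{a\in\mathcal W}aa^\top=4\Id$. Put
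\[
\phi(s)=\log(1+e^s),\qquad s_a(x)=\lambda\big(\ip ax-\tfrac12\big),\qquad U(x)=\tfrac12\|x\|^2+\sum_{a\in\mathcal W}\phi(s_a(x)).
\]
We have $0<\phi''\le1/4$ and $|\phi'''|\le\phi''$. In particular $\Id\preceq\nabla^2U\preceq\kappa\Id$.

The map $-\Id$, the Walsh--Hadamard matrix and the translations of the index set $\mathbb F_2^{\log_2d}$ preserve $\mathcal W$. Together they act transitively on it. So for $X\sim\pi$, the variables $s_a=s_a(X)$ all have the same law. Put $q=\EE\phi''(s_a)$.

\subsubsection{Bounding the covariance and the curvature}

By \v Sid\'ak's inequality \cite{Sid}, the set where $|\ip ax|\le1/2$ for all $a\in\mathcal W$ has standard Gaussian measure at least $c^d$. On this set $\sum_a\phi(s_a)\le4d\log2$. Hence $\int e^{-U}\ge c^d$. Since $U\ge0$, the density of $\pi$ is at most $C^d$, so $h(X)\ge-Cd$. A Gaussian maximises entropy for a given trace of the covariance, and therefore
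\begin{equation}\label{eq:trlow}
\tr\Sigma_\pi\ge cd .
\end{equation}

The density of $y=\ip aX$ is $e^{-\phi(\lambda(y-1/2))}e^{-\phi(-\lambda(y+1/2))}$ times an even log-concave function. For $y\ge0$, the second factor lies in $[1/2,1]$ and the third is nonincreasing. Thus the density $f$ of $s_a$ satisfies $f(s)\le4e^{-s}f(u)$ for $s\ge0$ and $u\in[-1,0]$. Averaging over $u$,
\[
f(s)\le4e^{-s}q/\phi''(1)\le21qe^{-s}\qquad(s\ge0).
\]
It follows that $(\EE y^2)^{1/2}\le1/2+7/\lambda$, so $\EE\|X\|^2\le d/2$. The identity $\EE\ip X{\nabla U(X)}=d$ now gives $\EE[\phi'(s_a)(\lambda/2+s_a)]\ge1/8$. We have $\phi'\le2\phi''$ on $(-\infty,0]$ and $\phi'\le1$ everywhere. So this expectation is at most $23q\lambda/2+21q$, and
\begin{equation}\label{eq:q}
q\ge\frac1{100\lambda}\ge\frac4{\sqrt d}.
\end{equation}

\subsubsection{Bounding the score in every direction}

Fix a unit vector $v$. The squared inner products of $v$ with the $2d$ vectors $e_i,h_i$ sum to $2$. At most $\sqrt d/2$ of them exceed $4/\sqrt d$. The Gram matrix of the corresponding vectors has norm at most $3/2$ by Gershgorin's theorem, so they contribute at most $3/2$ to the sum. Define $w_a=\ip av\mathbf 1_{\{\ip av^2\le4/\sqrt d\}}$ for $a\in\mathcal W$. Then $\|w\|^2\ge1$, $w_{-a}=-w_a$, and $w_a^2\le q$ by \eqref{eq:q}.

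For $g\in\{\phi',\phi''\}$ and any coefficients $z_a$, \eqref{eq:BL} and the Cauchy--Schwarz inequality give
\[
\Var\sum_az_ag(s_a)\le\sum_az_a^2\,\EE\frac{g'(s_a)^2}{\phi''(s_a)}\le q\sum_az_a^2 .
\]
Apply this to $F=\sum_aw_a\phi'(s_a)$ and to $\partial_vF=\lambda\sum_aw_a^2\phi''(s_a)$. We obtain
\[
\EE F=0,\quad\Var F\le q\|w\|^2,\quad\EE\partial_vF=\lambda q\|w\|^2,\quad\EE(\partial_vF)^2\le2(\EE\partial_vF)^2 .
\]
Let $\bar F$ be $F$ clipped to $[-b,b]$, where $b=\sqrt{8q}\,\|w\|$. Chebyshev's inequality gives $\PP(|F|\ge b)\le1/8$. By integration by parts and the Cauchy--Schwarz inequality,
\[
b\,\EE|\partial_vU|\ge\EE[\bar F\,\partial_vU]=\EE\big[\partial_vF\,\mathbf 1_{\{|F|<b\}}\big]\ge\tfrac12\lambda q\|w\|^2 .
\]
Thus $\EE|\partial_vU|\ge c\sqrt\lambda$ for every unit $v$. Hence $\Ff\succeq c\lambda\Id$, and \eqref{eq:trlow} proves part 1.

\subsubsection{Bounding the displacement of a line kernel}

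Let $\gamma(r)=\int\min\{\pi(x),\pi(x+rv)\}\,dx$ for $r\ge0$. This function is log-concave by Pr\'ekopa's theorem. Also $\gamma(0)=1$ and $\gamma'(0+)=-\frac12\EE|\partial_vU|$. Hence $\gamma(r)\le e^{-cr\sqrt\lambda}$.

Given $X\sim\pi$, let $\zeta$ be uniform on $(0,\pi(X))$. Let $\chi$ be the length of the chord of $\{\pi\ge\zeta\}$ through $X$ in direction $v$. Given $\zeta$ and the line, $X$ is uniform on this chord. So $\gamma(r)=\EE(1-r/\chi)_+$, and
\[
\EE\chi^2=6\int_0^\infty r\gamma(r)\,dr\le C/\lambda .
\]
The chord contains the mode of $\pi$ on the line. The mean squared distance from $X$ to that mode is therefore at most $C/\lambda$. A step of $\mathsf K_v$ gives a point $X'\sim\pi$ on the same line, so $\EE\|X'-X\|^2\le C/\lambda$ as well. This bound is uniform in $v$, so it holds for every line kernel $\mathsf K$.

The kernel $\mathsf K$ is reversible, and $1-u^k\le k(1-u)$ on $[-1,1]$. Apply the spectral theorem to the coordinate functions. It gives $\EE\|X_{j+1}-X_j\|^2\le Ck/\lambda$ for records $k$ steps apart, and this bound survives averaging over a random kernel. Couple the records optimally with independent draws from $\pi$, and apply the triangle inequality to the consecutive differences. This yields
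\[
\sqrt{2(N-1)\tr\Sigma_\pi}\le\sqrt{C(N-1)k/\lambda}+2\sqrt N\varepsilon .
\]
By \eqref{eq:trlow}, for $N\ge2$ and $\varepsilon\le c\sqrt d$ this forces $k\ge cd\lambda$. \qed

\end{document}
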